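\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\lmo}{lmo}

\title{Stochastic Frank-Wolfe with the Minimax Rate of\\ Constraint Violation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study smooth stochastic convex optimization in $\R^m$ over a set accessed by linear minimization, subject to random constraints that must hold almost surely. For this problem, Akhtar and Rajawat proved that the optimality gap and the mean constraint violation are $O(K^{-1/4})$ after $K$ samples. Under the same assumptions, we obtain a gap of $O(K^{-1/2})$ and a mean violation of $O(\min\{K^{-1/2},\sqrt m/K\})$. A lower bound shows that this is the minimax rate of the violation for every $m$ and $K$, up to an absolute constant. Each iteration uses one sample, one projection onto the sampled constraint set and two linear minimizations, with either first-order or zeroth-order access to the objective. The method reweights its linear minimization outputs in hindsight. The weights come from an online learner that maintains ellipsoids at several scales. The gain is in oracle complexity: for $K>m$, the arithmetic between oracle calls is polynomial but far heavier than a Frank-Wolfe step.
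\end{abstract}

\section{Introduction}
The subject of this paper is the pair of problems
\begin{center}
\begin{tabular}{c|c}
$\cP$ & $\cP^+$\\ \hline
$\min_{x\in\cC}\ f(x):=\E[f(x,\xi)]$ & $\min_{x\in\cC}\ f(x):=\E[f(x,\xi)]$\\
s.t. $Gx\in\cX$ & s.t. $G(\xi)x\in\cX(\xi)$ almost surely.
\end{tabular}
\end{center}
Here $\cC\subset\R^m$ is convex and compact, each $f(\cdot,\xi)$ is convex and smooth, $G(\xi)$ is a matrix, and $\cX(\xi)$ is closed and convex. The law of $\xi$ is known only through independent samples. We may project onto a sampled set $\cX(\xi)$, but over $\cC$ we may only minimize linear functions. Semidefinite relaxations with very many constraints are the standard example. Since $\cP$ is a special case of $\cP^+$, we work with $\cP^+$.

Akhtar and Rajawat \cite{AR} measure infeasibility by the mean distance from $G(\xi)x$ to $\cX(\xi)$. Their Theorems 1 and 2 bound this distance and the optimality gap by $O(K^{-1/2})$ for $\cP$, and by $O(K^{-1/4})$ for $\cP^+$. For the gap, $K^{-1/2}$ is the classical statistical limit \cite{NY}. One might expect the same limit for the violation. It is indeed the limit for the root mean square distance, which is what quadratic penalty analyses control.

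The mean distance behaves differently. We show that its minimax rate is
\[
\frac{\sqrt{\min\{m,K\}}}{K},
\]
and that a projection-free method attains this rate together with a gap of $O(K^{-1/2})$.

\subsection{Related Work}
\subsubsection{Frank-Wolfe methods with additional constraints}
Stochastic Frank-Wolfe (FW) methods for $\cP$ and $\cP^+$ were introduced in \cite{Loc} and \cite{Vla}, and improved in \cite{AR} by means of the momentum estimator of \cite{CO}. Dresdner et al.\ \cite{Dre} obtain $K^{-1/2}$ for a finite list of scalar constraints, with constants that depend on its length. Projection-free methods with rate $K^{-1/2}$ are also known for nonsmooth objectives \cite{The}, for finitely many functional constraints \cite{AN}, and for stochastic saddle point problems \cite{GS}. We borrow from \cite{The,AN} the use of a second copy of the variable that need not lie in $\cC$.

\subsubsection{Sampled constraints}
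When projection onto $\cC$ is allowed, Fercoq et al.\ \cite{Fer} obtain $O(K^{-1/2}\log K)$ for the gap and the root mean square distance. Faster feasibility rates hold under linear regularity, with constants that depend on the regularity modulus; see, e.g., \cite{PN}. Our bounds involve no such modulus.

For a known objective, the scenario approach \cite{CC} solves the sampled program exactly. Its solution violates a fresh constraint with probability $O(m/K)$, so its mean distance is $O(m/K)$. For scalar constraints, combining this with the risk bounds of \cite{SST} gives $\sqrt m/K$ up to logarithms. These guarantees do not count oracle calls.

\subsubsection{Online cutting plane games}
For pure feasibility with explicitly given sets, the total violation is controlled by the movement of a point that chases nested convex bodies. Bubeck et al.\ \cite{Bub} achieve movement $O(\sqrt{m\log m})$. Related games appear in contextual search and online inverse optimization \cite{LPS,Gol}, and keeping one volume potential per scale is an idea from \cite{LPS}. We also recall a 2026 announcement by Sakaue of a horizon-free $O(\sqrt m)$ bound for online inverse optimization, based on matrix weights at several scales. We have not checked it, and we claim no novelty for that game.

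Our learner draws on the method of inscribed ellipsoids \cite{TKE} and on optimistic online learning \cite{RS}. Its output weights form an accuracy certificate in the sense of \cite{NOR}.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|c|c|}\hline
Method & Constraints & Access to $\cC$ & Optimality gap & Mean violation\\ \hline
SHCGM \cite{Loc} & deterministic & linear minimization & $K^{-1/3}$ & $K^{-5/12}$\\
MOST-FW \cite{AR} & deterministic & linear minimization & $K^{-1/2}$ & $K^{-1/2}$\\
H-SAG-CGM \cite{Dre} & finite list & linear minimization & $K^{-1/2}$ & $K^{-1/2}$\\ \hline
H-1SFW \cite{Vla} & sampled & linear minimization & $K^{-1/6}$ & $K^{-1/6}$\\
MOST-FW$^+$ \cite{AR} & sampled & linear minimization & $K^{-1/4}$ & $K^{-1/4}$\\
SASC \cite{Fer} & sampled & projection & $K^{-1/2}\log K$ & $K^{-1/2}\log K$\\
Scenario \cite{CC} & sampled & exact solver, $f$ known & $\le 0$ & $m/K$\\ \hline
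\textbf{Theorem \ref{thm:main}} & sampled & linear minimization & $K^{-1/2}$ & $\min\{K^{-1/2},\sqrt m/K\}$\\
\textbf{Theorem \ref{thm:lower}} (lower bound) & sampled & any & -- & $\min\{K^{-1/2},\sqrt m/K\}$\\ \hline
\end{tabular}
\caption{Orders of the error after $K$ samples.}
\end{table}

\subsection{Contributions}
\begin{itemize}
\item We introduce the REweighted STochastic FW algorithm (REST-FW) and prove the rates above (Theorem \ref{thm:main}). The number of iterations needed for violation $\delta$ falls from order $\delta^{-4}$ in \cite[Theorem 2]{AR} to order $\min\{\delta^{-2},\sqrt m/\delta\}$. The result also sharpens the violation bound of \cite[Theorem 1]{AR}. The main novelty is the range $K>m$.
\item We prove a matching lower bound for $\cP^+$, valid for all algorithms (Theorem \ref{thm:lower}).
\item The main tool is a certificate with residual $O(\sqrt m)$, independent of the horizon (Lemma \ref{lem:cert}). Its weights lie in $[1/2,3/2]$, and their partial sums stay within $1/4$ of those of uniform weights. The first property preserves the violation bound and the second preserves the gap.
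\end{itemize}
Section \ref{sec:alg} develops the algorithm, Section \ref{sec:an} analyzes it, and Section \ref{sec:low} gives the lower bound.

\textbf{Notation:} $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. For $M\succ0$ we put $\|a\|_M=\sqrt{a^\top Ma}$. The projection onto $\cX$ is $\Pi_{\cX}$, and $[t]_+=\max\{t,0\}$. We fix a solution $x^\star$ and write $f^\star=f(x^\star)$. The letter $c$ denotes absolute constants, which may change from line to line and have not been optimized.

\section{Algorithm Development}\label{sec:alg}
The linear minimization oracle (LMO) returns $\lmo(y)\in\arg\min_{z\in\cC}\ip{y,z}$. With the stochastic first-order (SFO) oracle we set $g(x,\xi)=\nabla f(x,\xi)$. With the stochastic zeroth-order (SZO) oracle we use the coordinate estimator of \cite{AR},
\[
g(x,\xi)=\sum_{i=1}^m\frac{f(x+\rho\mathbf e_i,\xi)-f(x-\rho\mathbf e_i,\xi)}{2\rho}\,\mathbf e_i .
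\]

\subsection{Performance Metrics}
Let $d(x,\xi)=\|G(\xi)x-\Pi_{\cX(\xi)}(G(\xi)x)\|$, and define
\[
V_1(x)=\E_\xi[d(x,\xi)],\qquad V_2(x)=\big(\E_\xi[d(x,\xi)^2]\big)^{1/2}.
\]
Following \cite{AR}, a random point $\hat x\in\cC$ is $(\epsilon,\delta)$-optimal if $\E f(\hat x)-f^\star\le\epsilon$ and $\E V_1(\hat x)\le\delta$.

The algorithm is given a point $x_1\in\cC$, a bound $D$ on the diameter of $\cC$, and a bound $L_G$ on $\|G(\xi)\|^2$. Change the variable to $(x-x_1)/D$, and replace $(G,\cX)$ by $\big(G/\sqrt{L_G},\,(\cX-Gx_1)/(D\sqrt{L_G})\big)$. This divides $d$ by $D\sqrt{L_G}$ and gives
\begin{equation}\label{eq:norm}
x_1=0,\qquad D=1,\qquad L_G=1 .
\end{equation}
The algorithm and the lemmas are stated in these units. The functions $V_1$ and $V_2$ are then convex and $1$-Lipschitz.

\subsection{REST-FW}
Fix a horizon $K$ and a parameter $\beta>0$. Set
\begin{equation}\label{eq:par}
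\alpha=\sqrt{\min\{m,K\}},\quad \gamma=\beta\sqrt K,\quad J=\big[\lceil\log_8(K/m)\rceil\big]_+,\quad \tau=\frac{2^{20}}{\alpha},\quad \varepsilon_j=\frac{8^{1-j}}{\alpha},\quad \rho\le\frac1{\sqrt m\,K}.
\end{equation}

The method maintains three sequences. The points $z_k\in\cC$ drive an ordinary FW iteration for the objective. The points $v_k$, which may leave $\cC$, respond to the sampled constraints. The points $u_k\in\cC$ are used to reproduce an average of the $v_k$ inside $\cC$.

A quadratic penalty ties $z_k$ to $v_k$. It matches their averages only to order $K^{-1/2}$, which suffices for the objective. The tie between $u_k$ and $v_k$ must be accurate to order $\alpha/K$. It is enforced by a multiplier $p_k$, and one online learner selects the pair $\omega_k=(v_k,p_k)$ from
\[
\cW=\{(v,p)\in\R^{2m}:\ \|v\|\le1,\ \|p\|\le\alpha\}.
\]

The learner sees a vector $b_k$ before it selects $\omega_k$, and a vector $F_k$ afterwards. Put
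\[
r_k(\omega)=\ip{F_k,\omega_k-\omega},\qquad \Delta_k=F_k-F_{k-1}.
\]
The learner's state is $X=(\omega,M_1,\dots,M_J)$, with $\omega\in\cW$ and positive definite $2m\times2m$ matrices $M_j$. We call $\omega$ the center of $X$. The initial potential is
\begin{equation}\label{eq:U0}
U_0(X)=\alpha\|\omega\|^2+\sum_{j=1}^J2^{-j}\big(\alpha\tr M_j-\tau\log\det M_j\big).
\end{equation}

For $r\in\R$ and $\ell\ge0$, define the Huber function
\[
H(r,\ell)=\inf_{\nu>\ell}\frac{r^2+\nu^2}{2\nu}.
\]
It is jointly convex and nondecreasing in $\ell$. Unless $r=\ell=0$, its value is obtained by putting $\nu=\max\{\ell,|r|\}$. Hence
\begin{equation}\label{eq:H}
\ell/2\le H(r,\ell)\le |r|+\ell/2 .
\end{equation}
Call iteration $k$ \emph{regular} if $k\ge2$ and $\|\Delta_k\|\le1$. For a regular iteration, let
\begin{equation}\label{eq:phi}
\phi_k(X)=\sum_{j=1}^J2^{-j-2}\Big[H\big(r_k(\omega)-r_{k-1}(\omega),\,\|\Delta_k\|_{M_j}\big)-\frac{\varepsilon_j}{2}\Big]_+ ,
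\end{equation}
and let $\phi_k=0$ otherwise. This term charges the $j$-th ellipsoid when its half-width $\|\Delta_k\|_{M_j}$ exceeds $\varepsilon_j$.

After the last iteration, weight is shifted between consecutive iterations. For $s=(s_2,\dots,s_K)\in[-\frac14,\frac14]^{K-1}$ and $s_1=s_{K+1}=0$, put
\begin{equation}\label{eq:w}
w_k=1-s_k+s_{k+1},\qquad
\Gamma(s)=\max_{\omega\in\cW}\Big\{\sum_{k=1}^K\ip{b_k+w_kF_k,\omega_k-\omega}-\alpha\|\omega\|^2\Big\}.
\end{equation}
Then $w_k\in[\frac12,\frac32]$ and $\sum_kw_k=K$. Thus the output of Algorithm \ref{alg} lies in $\cC$.

\begin{algorithm}[h]
\caption{REST-FW}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Initialization:} $x_1=q_0=a_0=0$, $d_0=0$, $F_0=0$, and $U_0$ from \eqref{eq:U0}
\For{$k=1,\dots,K$}
\State $b_k=\frac{\alpha}{50}(d_{k-1}a_{k-1}-q_{k-1},\,0)$ and $\tilde U_k(X)=U_{k-1}(X)+\ip{b_k+F_{k-1},\omega}$
\State Choose $\omega_k=(v_k,p_k)\in\cW$ within $1/K$ of the center of $\arg\min\tilde U_k$ (take $\omega_1=0$)\label{line:center}
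\State Draw $\xi_k$; set $y_k=g(x_k,\xi_k)+(1-\frac1k)\big(y_{k-1}-g(x_{k-1},\xi_k)\big)$, with $y_1=g(x_1,\xi_1)$
\State $z_k=\lmo(y_k-y_1+\gamma q_{k-1})$ and $u_k=\lmo(y_1+\gamma p_k/\alpha)$
\State $x_{k+1}=x_k+(z_k-x_k)/k$ and $q_k=q_{k-1}+(z_k-v_k)/K$
\State $d_k=d(v_k,\xi_k)$ and $a_k=G(\xi_k)^\top\big(G(\xi_k)v_k-\Pi_{\cX(\xi_k)}(G(\xi_k)v_k)\big)/d_k$ ($a_k=0$ if $d_k=0$)
\State $F_k=\frac1{50}(a_k-p_k,\ v_k-u_k)$ and $U_k(X)=U_{k-1}(X)+\ip{b_k+F_k,\omega}+\phi_k(X)$
\EndFor
\State Choose $s$ with $\Gamma(s)\le\min\Gamma+1$, and \textbf{return} $\hat x=\frac1K\sum_kw_ku_k$\label{line:weights}
\end{algorithmic}
\end{algorithm}

\noindent\textit{Remark 1 (cost):} An iteration uses one sample, one projection onto $\cX(\xi_k)$, two LMO calls, and two evaluations of $g$ at points of $\cC$. Lines \ref{line:center} and \ref{line:weights} are explicit convex programs and call no oracle.

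To see the convexity in line \ref{line:center}, use the variables $S_j=M_j^{1/2}$. Then $\|\Delta\|_{M_j}=\|S_j\Delta\|$, $\tr M_j=\|S_j\|_F^2$ and $\log\det M_j=2\log\det S_j$. Each potential is strongly convex in these variables and tends to infinity as some $S_j$ becomes singular, so it has a unique minimizer.

For $K\le m$ we have $J=0$, and line \ref{line:center} is a projection onto two balls. For $K>m$ it is a determinant maximization problem in $O(Jm^2)$ variables, solvable to the required accuracy in polynomial time \cite{VBW}. For a semidefinite domain this costs more than a projection onto $\cC$. We therefore claim no improvement in running time.

\section{Convergence Analysis}\label{sec:an}
The following assumptions are stated in the original units.

\begin{assumption}[Smoothness]\label{as:1}
Each $\nabla f(\cdot,\xi)$ is $L$-Lipschitz on $\cC$. For the SZO oracle this holds on the neighborhood of $\cC$ in which the finite differences are taken.
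\end{assumption}
\begin{assumption}[Compact domain]
The diameter of $\cC$ is at most $D$.
\end{assumption}
\begin{assumption}[Bounded variance]
For $x\in\cC$, the gradient $\nabla f(x,\xi)$ has mean $\nabla f(x)$, and $\E\|\nabla f(x,\xi)-\nabla f(x)\|^2\le\sigma^2$.
\end{assumption}
\begin{assumption}[Bounded spectral norm]\label{as:4}
$\|G(\xi)\|^2\le L_G$ almost surely.
\end{assumption}
\begin{assumption}[Multiplier]\label{as:5}
For some $\Lambda\ge0$, we have $f(x)-f^\star\ge-\Lambda V_2(x)$ on $\cC$.
\end{assumption}

The first four assumptions are those of \cite{AR}. The fifth follows from the Slater condition assumed there, which supplies a square integrable dual solution $\lambda^\star$. Indeed, for $x\in\cC$,
\[
f^\star\le f(x)+\E\Big[\inf_{y\in\cX(\xi)}\ip{\lambda^\star(\xi),G(\xi)x-y}\Big]\le f(x)+\|\lambda^\star\|_{L^2}V_2(x).
\]
The normalization \eqref{eq:norm} turns $(\sigma,L,\Lambda)$ into $(\sigma D,\,LD^2,\,\Lambda D\sqrt{L_G})$.

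We first bound the tracking error. We then show that the potential grows quickly away from its minimizer, and deduce that good weights exist. Finally we combine the weights with the FW recursion.

\subsection{Gradient Tracking}
The next lemma is essentially \cite[Lemma 1]{AR}. We include the short proof for our step sizes.

\begin{lemma}\label{lem:track}
For $k\le K$, we have $\E\|y_k-\nabla f(x_k)\|^2\le(\sigma+4L)^2/k$.
\end{lemma}
\begin{IEEEproof}
For both oracles, $\|g(x,\xi)-\nabla f(x,\xi)\|\le\sqrt mL\rho\le L/K$. Let $\bar g(x)=\E_\xi g(x,\xi)$ and
\[
\eta_t=g(x_t,\xi_t)-\nabla f(x_t)+(t-1)\big(g(x_t,\xi_t)-g(x_{t-1},\xi_t)\big).
\]
The update of $y_k$ gives $k(y_k-\bar g(x_k))=\sum_{t\le k}(\eta_t-\E_{\xi_t}\eta_t)$, a sum of martingale differences. Since $(t-1)\|x_t-x_{t-1}\|\le1$, we have $\|\eta_t\|\le\|\nabla f(x_t,\xi_t)-\nabla f(x_t)\|+3L$. Therefore $\E\|y_k-\bar g(x_k)\|^2\le(\sigma+3L)^2/k$. The bias $\|\bar g(x_k)-\nabla f(x_k)\|$ is at most $L/K$, and the claim follows.
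\end{IEEEproof}

\subsection{Analysis of the Learner}
\begin{lemma}\label{lem:growth}
Let $U$ be any of the potentials $U_k$ or $\tilde U_k$, and let $\omega^0$ be the center of its minimizer. Every state $X=(\omega,M_1,\dots,M_J)$ satisfies
\[
U(X)-\min U\ \ge\ \frac\alpha4\|\omega-\omega^0\|^2+\frac{\tau}{32}\sum_{j=1}^J2^{-j}\min\big\{1,\|\omega-\omega^0\|^2_{M_j^{-1}}\big\}.
\]
\end{lemma}
The proof is in the Appendix. Its idea is that, halfway between two states, each ellipsoid can be stretched along the line joining the centers while every $\phi_k$ stays below its average over the two states.

\begin{lemma}\label{lem:cert}
Let $P=\sum_{k=2}^K\|\omega_k-\omega_{k-1}\|^2$. Almost surely, the following hold for all $\omega\in\cW$:
\begin{align*}
\text{(a)}\quad&\sum_{k=1}^K\ip{b_k+F_k,\omega_k-\omega}\le\frac14\sum_{k=2}^K|r_k(\omega)-r_{k-1}(\omega)|+\alpha\|\omega\|^2-\frac{\alpha P}{50}+c\alpha,\\
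\text{(b)}\quad&\sum_{k=1}^K\ip{b_k+w_kF_k,\omega_k-\omega}\le\alpha\|\omega\|^2-\frac{\alpha P}{50}+c\alpha .
\end{align*}
\end{lemma}
\begin{IEEEproof}
(a) \emph{Bounds on the inputs.} We have $\|a_k\|\le1$, $d_k\le\|v_k-x^\star\|\le2$, $\|q_k\|\le2$ and $\alpha\ge1$. Hence $\|b_k+F_k\|\le\alpha$. Also $\|\Delta_1\|\le1$, and $\|\Delta_k\|\le(3+\|\omega_k-\omega_{k-1}\|)/50$ for $k\ge2$. In particular,
\begin{equation}\label{eq:irreg}
\|\Delta_k\|\le\|\omega_k-\omega_{k-1}\|/10\qquad\text{if $k\ge2$ is not regular.}
\end{equation}

\emph{One iteration.} Let $X_k$ minimize $U_k$, and denote its center by $o_k$ and its matrices by $M_j$. Let $\tilde o_k$ be the center of the minimizer of $\tilde U_k$. Put
\[
h=o_k-\tilde o_k,\qquad \zeta=|\ip{\Delta_k,h}|,\qquad \cE=\tilde U_k(X_k)-\min\tilde U_k .
\]
Lemma \ref{lem:growth} gives $\cE\ge\frac\alpha4\|h\|^2$. We claim that
\begin{equation}\label{eq:key}
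\zeta\le\frac{\cE}{2}+\phi_k(X_k)+\chi_k,\qquad\text{where }\ \chi_k=\begin{cases}\varepsilon_J&\text{if $k$ is regular,}\\ 2\|\Delta_k\|^2/\alpha&\text{otherwise.}\end{cases}
\end{equation}
If $k$ is not regular, this follows from $\zeta\le\frac\alpha8\|h\|^2+\frac2\alpha\|\Delta_k\|^2$.

Suppose that $k$ is regular and \eqref{eq:key} fails. Then $\zeta$ exceeds each of the three nonnegative terms on the right. From $\zeta>\cE/2\ge\alpha\zeta^2/8$ we get $\zeta<\varepsilon_0$. Since also $\zeta>\varepsilon_J$, there is $j\in\{1,\dots,J\}$ with $\varepsilon_j<\zeta\le\varepsilon_{j-1}$. By \eqref{eq:H},
\[
\zeta>\phi_k(X_k)\ge2^{-j-3}\big(\|\Delta_k\|_{M_j}-\varepsilon_j\big),\qquad\text{so}\qquad\|\Delta_k\|_{M_j}\le2^{j+4}\zeta .
\]
The Cauchy--Schwarz inequality $\zeta\le\|\Delta_k\|_{M_j}\|h\|_{M_j^{-1}}$ now gives $\|h\|_{M_j^{-1}}\ge2^{-j-4}$. By Lemma \ref{lem:growth},
\[
\frac\cE2\ge\frac{\tau}{64}\,2^{-j}\,2^{-2j-8}=\frac{2^{6-3j}}{\alpha}=\varepsilon_{j-1}\ge\zeta .
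\]
This contradiction proves \eqref{eq:key}.

\emph{Summation.} Lemma \ref{lem:growth}, applied to $U_{k-1}$ at the minimizer of $\tilde U_k$, gives the first inequality below. The second follows from $U_k=\tilde U_k+\ip{\Delta_k,\omega}+\phi_k$ and \eqref{eq:key}:
\begin{align*}
\min\tilde U_k&\ge\min U_{k-1}+\ip{b_k+F_{k-1},\tilde o_k}+\tfrac\alpha4\|\tilde o_k-o_{k-1}\|^2,\\
\min U_k&\ge\min\tilde U_k+\ip{\Delta_k,\tilde o_k}+\tfrac\alpha8\|o_k-\tilde o_k\|^2-\chi_k .
\end{align*}
Add these over $k$ and use $\frac14A^2+\frac18B^2\ge\frac1{12}(A+B)^2$. This yields
\[
\min U_K\ge\min U_0+\sum_k\ip{b_k+F_k,\tilde o_k}+\frac\alpha{12}\sum_{k\ge2}\|\tilde o_k-\tilde o_{k-1}\|^2-\sum_k\chi_k .
\]
The choice of $J$ gives $K\varepsilon_J\le8\alpha$. With \eqref{eq:irreg}, it follows that $\sum_k\chi_k\le10\alpha+\alpha P/50$.

Since $\|\omega_k-\tilde o_k\|\le1/K$, replacing $\tilde o_k$ by $\omega_k$ changes the first sum by at most $\alpha$. For the same reason, $\sum_{k\ge2}\|\tilde o_k-\tilde o_{k-1}\|^2\ge P/2-4$. As $\frac1{24}-\frac1{50}\ge\frac1{50}$, we obtain
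\begin{equation}\label{eq:lowU}
\min U_K\ge\min U_0+\sum_k\ip{b_k+F_k,\omega_k}+\frac{\alpha P}{50}-12\alpha .
\end{equation}

\emph{The comparator.} Take $X=(\omega,\varepsilon_1^2I,\dots,\varepsilon_J^2I)$. In a regular iteration $\|\Delta_k\|_{\varepsilon_j^2I}\le\varepsilon_j$, so \eqref{eq:H} gives
\[
\phi_k(X)\le\tfrac14|r_k(\omega)-r_{k-1}(\omega)| .
\]
The minimizer of $U_0$ has center $0$ and matrices $(\tau/\alpha)I$. Since $\tau/(\alpha\varepsilon_j^2)=2^{14+6j}$,
\[
U_0(X)-\min U_0\le\alpha\|\omega\|^2+2m\tau\sum_{j=1}^J2^{-j}(14+6j)\log2\le\alpha\|\omega\|^2+c\alpha .
\]
In the last step, either $J=0$, or $\alpha^2=m$ and $m\tau=2^{20}\alpha$. Part (a) follows from \eqref{eq:lowU} and $\min U_K\le U_K(X)$.

(b) Summation by parts gives
\[
\sum_kw_kr_k=\sum_kr_k-\sum_{k\ge2}s_k(r_k-r_{k-1}).
\]
For fixed $\omega$, the minimum over $s$ of the expression in braces in \eqref{eq:w} is therefore at most $c\alpha-\alpha P/50$, by (a). That expression is affine in $s$ and concave in $\omega$, and both domains are convex and compact. The minimax theorem gives $\min\Gamma\le c\alpha-\alpha P/50$. Part (b) follows because $\Gamma(s)\le\min\Gamma+1$.
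\end{IEEEproof}

\subsection{Convergence of REST-FW}
Let $\bar v=\frac1K\sum_kw_kv_k$ and $e=\|\hat x-\bar v\|\le2$. All the residuals are collected in
\begin{equation}\label{eq:T}
T=\frac1{2\alpha}\Big(e+\frac1K\sum_kd_k\Big)+\frac1{2K}\sum_kd_k^2+\frac{e^2}{400}+\frac{\|q_K\|^2}{2}+\frac{P}{2K}.
\end{equation}
The first term is linear in the residuals. It is responsible for the rate $\alpha/K$.

\begin{lemma}\label{lem:gap}
Under Assumptions \ref{as:1}--\ref{as:4},
\[
\E f(\hat x)-f^\star+\frac\gamma2\,\E T\le\frac{c}{\sqrt K}\Big(\beta+\frac{(\sigma+L)^2}{\beta}\Big).
\]
\end{lemma}
\begin{IEEEproof}
Apply Lemma \ref{lem:cert}(b) at $\omega=(x^\star,p)$, where $\|p\|\le\alpha$, and multiply by $50/(\alpha K)$. We have
\[
50\,r_k(x^\star,p)=\ip{a_k,v_k-x^\star}+\ip{p_k,x^\star-u_k}+\ip{p,u_k-v_k}.
\]
The result is $A_1+A_2+A_3+A_4+A_5+P/K\le c/K$, where we now define and bound the five terms.

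The vector $a_k$ is a subgradient of $d(\cdot,\xi_k)$ at $v_k$, and $d(x^\star,\xi_k)=0$. Thus $\ip{a_k,v_k-x^\star}\ge d_k$. It follows that $d_k\ip{a_k,v_{k+1}-x^\star}\ge\frac12d_k^2-\frac12\|v_{k+1}-v_k\|^2$ for $k<K$. Using $w_k\ge\frac12$ and $d_K\le2$,
\begin{align*}
A_1&:=\frac1{\alpha K}\sum_kw_k\ip{a_k,v_k-x^\star}\ \ge\ \frac1{2\alpha K}\sum_kd_k,\\
A_2&:=\frac1K\sum_kd_{k-1}\ip{a_{k-1},v_k-x^\star}\ \ge\ \frac1{2K}\Big(\sum_kd_k^2-4-P\Big).
\end{align*}
Next,
\[
\frac1K\sum_k\ip{q_{k-1},z_k-v_k}=\frac12\|q_K\|^2-\frac12\sum_k\|q_k-q_{k-1}\|^2\ge\frac12\|q_K\|^2-\frac2K .
\]
The optimality of $z_k$ and $u_k$ in their LMO calls then gives
\begin{align*}
A_3&:=\frac1K\sum_k\ip{q_{k-1},x^\star-v_k}\ \ge\ \frac{\|q_K\|^2}2-\frac2K+\frac1{\gamma K}\sum_k\ip{y_k-y_1,z_k-x^\star},\\
A_4&:=\frac1{\alpha K}\sum_kw_k\ip{p_k,x^\star-u_k}\ \ge\ \frac1\gamma\ip{y_1,\hat x-x^\star}.
\end{align*}
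Choose $p$ in the direction of $\hat x-\bar v$, with $\|p\|=\frac12+\frac{\alpha e}{200}\le\alpha$. Since $\alpha^2\le K$,
\[
A_5:=\frac1\alpha\ip{p,\hat x-\bar v}-\frac{50\|p\|^2}{K}\ \ge\ \frac e{2\alpha}+\frac{e^2}{400}-\frac{25}K .
\]
Add these bounds and use $x_{K+1}=\frac1K\sum_kz_k$. We obtain
\begin{equation}\label{eq:lin}
\frac1K\sum_k\ip{y_k,z_k-x^\star}+\ip{y_1,\hat x-x_{K+1}}+\gamma T\le\frac{c\gamma}K .
\end{equation}

We turn to the objective. Smoothness and convexity give the FW recursion
\[
k\big(f(x_{k+1})-f^\star\big)\le(k-1)\big(f(x_k)-f^\star\big)+\ip{\nabla f(x_k),z_k-x^\star}+\frac L{2k}.
\]
Summing over $k$,
\begin{equation}\label{eq:fw}
f(x_{K+1})-f^\star\le\frac1K\sum_k\Big(\ip{y_k,z_k-x^\star}+\|y_k-\nabla f(x_k)\|+\frac L{2k}\Big).
\end{equation}

It remains to pass from $x_{K+1}$ to $\hat x$. By the form of the weights,
\[
\Big\|\bar v-\frac1K\sum_kv_k\Big\|=\frac1K\Big\|\sum_{k\ge2}s_k(v_k-v_{k-1})\Big\|\le\frac14\sqrt{P/K}.
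\]
Also $x_{K+1}-\frac1K\sum_kv_k=q_K$. By the Cauchy--Schwarz inequality,
\[
\|\hat x-x_{K+1}\|\le e+\tfrac14\sqrt{P/K}+\|q_K\|\le\sqrt{403\,T}.
\]
Put $N=L+\|y_1-\nabla f(x_1)\|$, so that $\|\nabla f(\hat x)-y_1\|\le N$. Convexity gives
\begin{equation}\label{eq:transfer}
f(\hat x)-f(x_{K+1})\le\ip{\nabla f(\hat x),\hat x-x_{K+1}}\le\ip{y_1,\hat x-x_{K+1}}+\frac\gamma2T+\frac{403N^2}{2\gamma}.
\end{equation}
Add \eqref{eq:lin}, \eqref{eq:fw} and \eqref{eq:transfer}, and take expectations. By Lemma \ref{lem:track},
\[
\E f(\hat x)-f^\star+\frac\gamma2\E T\le\frac{c\gamma}K+\frac{2(\sigma+5L)}{\sqrt K}+\frac{403(\sigma+5L)^2}{2\gamma}.
\]
Finally, use $\gamma=\beta\sqrt K$ and $2(\sigma+L)\le\beta+(\sigma+L)^2/\beta$.
\end{IEEEproof}

We can now state the main result in the original units.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:1}--\ref{as:5} hold. Let $K\ge1$ and $\beta>0$, and put
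\[
\Upsilon=\sigma D+LD^2,\qquad Q=1+\frac{\Upsilon^2+\Lambda^2L_GD^2}{\beta^2}.
\]
With either oracle, the output $\hat x\in\cC$ of REST-FW satisfies the following bounds.

(a) Optimality gap:
\[
\E f(\hat x)-f^\star\le\frac{c\,(\beta+\Upsilon^2/\beta)}{\sqrt K}.
\]

(b) Constraint violation:
\[
\E V_1(\hat x)\le c\,QD\sqrt{L_G}\,\min\Big\{\frac1{\sqrt K},\frac{\sqrt m}{K}\Big\},\qquad
\E V_2(\hat x)^2\le\frac{c\,QL_GD^2}{K}.
\]
\end{theorem}
\begin{IEEEproof}
Work in the units \eqref{eq:norm}. Part (a) follows from Lemma \ref{lem:gap}, because $T\ge0$.

For (b), the Lipschitz property, convexity and $w_k\le\frac32$ give
\[
V_1(\hat x)\le e+\frac3{2K}\sum_kV_1(v_k),\qquad V_2(\hat x)^2\le2e^2+\frac3K\sum_kV_2(v_k)^2 .
\]
The two sums no longer contain the data-dependent weights. Since $v_k$ is chosen before $\xi_k$ is drawn, $\E V_1(v_k)=\E d_k$ and $\E V_2(v_k)^2=\E d_k^2$. Comparing with \eqref{eq:T},
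\begin{equation}\label{eq:VT}
\E V_1(\hat x)\le3\alpha\,\E T,\qquad \E V_2(\hat x)^2\le800\,\E T .
\end{equation}
Assumption \ref{as:5} now gives
\[
\E f(\hat x)-f^\star\ge-\Lambda\sqrt{800\,\E T}\ge-\frac\gamma4\E T-\frac{800\Lambda^2}{\gamma}.
\]
Inserting this in Lemma \ref{lem:gap} yields $\E T\le cQ/K$. Substitute into \eqref{eq:VT} and undo the normalization.
\end{IEEEproof}

Any fixed $\beta$ gives these rates, so $\sigma$, $L$ and $\Lambda$ need not be known. If $\beta\ge\Upsilon+\Lambda D\sqrt{L_G}$, then $Q\le2$, and an $(\epsilon,\delta)$-optimal point is obtained with
\[
O\Big(1+\frac{\beta^2}{\epsilon^2}+\min\Big\{\frac{L_GD^2}{\delta^2},\frac{D\sqrt{mL_G}}{\delta}\Big\}\Big)
\]
samples, SFO calls and LMO calls. The number of SZO calls is larger by a factor $O(m)$. The corresponding bounds of \cite{AR} for $\cP^+$ have orders $\epsilon^{-4}+\delta^{-4}$ and $m(\epsilon^{-4}+\delta^{-4})$.

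\noindent\textit{Remark 2 (unknown horizon):} Run the algorithm with $K=1,2,4,\dots$ and report the latest completed output. After $k$ iterations in total, that output has $K>k/4$. Theorem \ref{thm:main} therefore holds at every iteration, with a larger absolute constant.

\section{A Matching Lower Bound}\label{sec:low}
The lower bound is a standard missing-mass argument, in which each coordinate is fixed by a rare constraint.

\begin{theorem}\label{thm:lower}
Fix $m,K\ge1$ and $D,L_G>0$. Consider any randomized algorithm that knows $\cC$ and $f$, and observes $K$ independent constraints $(G(\xi_k),\cX(\xi_k))$ in full. There is an instance of $\cP^+$ satisfying Assumptions \ref{as:1}--\ref{as:5} with $\sigma=L=\Lambda=0$, on which its output obeys
\[
\E V_1(\hat x)\ge\frac{D\sqrt{L_G}}{16}\min\Big\{\frac1{\sqrt K},\frac{\sqrt m}K\Big\},\qquad
\E V_2(\hat x)\ge\frac{D\sqrt{L_G}}{12\sqrt K}.
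\]
\end{theorem}
\begin{IEEEproof}
Let $f=0$, let $\cC$ be the ball of radius $D/2$ about the origin, and let $n=\min\{m,K\}$. For $\theta\in\{-1,1\}^n$, put
\[
x^\theta=\frac D{4\sqrt n}\sum_{i\le n}\theta_i\mathbf e_i .
\]
Let $\xi=i$ with probability $1/(2K)$ for each $i=1,\dots,n$, and let $\xi=0$ otherwise. Set $G(i)=\sqrt{L_G}\,\mathbf e_i^\top$ and $\cX(i)=\{G(i)x^\theta\}$. Set $G(0)=0$ and $\cX(0)=\{0\}$.

Draw $\theta$ uniformly. Each index $i$ is absent from the sample with probability $(1-\frac1{2K})^K\ge\frac12$. Conditional on its absence, $\theta_i$ is uniform and independent of $\hat x$, so $|\hat x_i-x_i^\theta|$ has conditional mean at least $D/(4\sqrt n)$. Averaging over $\theta$,
\[
\E V_1(\hat x)\ge n\cdot\frac1{2K}\cdot\frac12\cdot\frac{D\sqrt{L_G}}{4\sqrt n}=\frac{D\sqrt{nL_G}}{16K}.
\]
Some fixed $\theta$ satisfies the same inequality. Finally, $d(x,\xi)$ vanishes outside an event of probability $n/(2K)$. Hence $V_2\ge V_1\sqrt{2K/n}$, which gives the second bound.
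\end{IEEEproof}

These instances have finitely many equality constraints and a feasible point in the interior of $\cC$. They therefore satisfy the Slater condition of \cite{AR} as well. They have $Q=1$, so both bounds in Theorem \ref{thm:main}(b) are tight up to absolute constants. The bound on $V_2$ also shows why the step $V_1\le V_2$, used in \cite{AR}, cannot give a uniform rate better than $K^{-1/2}$, even for $m=1$.

\section{Conclusion}
The minimax rate of the mean constraint violation for $\cP^+$ is $\sqrt{\min\{m,K\}}/K$. REST-FW attains it, together with a gap of order $K^{-1/2}$, using one sample and two linear minimizations per iteration. For $\cP$ the same upper bounds hold, but we do not claim that its violation rate is optimal. It remains open whether the rate $\sqrt m/K$ can be reached with arithmetic and memory comparable to those of a plain FW step.

\appendices
\section{Proof of Lemma \ref{lem:growth}}
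Let $X^0$ be the minimizer of $U$, let $X^1=X$, and put $h=\omega-\omega^0$. We construct a state $\bar X$ with center $(\omega+\omega^0)/2$, and compare $U(\bar X)$ with the average of $U(X^0)$ and $U(X^1)$.

Fix $j$, and write $M^0,M^1$ for the $j$-th matrices of the two states. By simultaneous diagonalization, $M^1=BB^\top$ and $M^0=B\Theta^2B^\top$, with $B$ invertible and $\Theta=\mathrm{diag}(\theta_i)\succ0$. Define the $j$-th matrix of $\bar X$ by
\[
\bar M=\tfrac18(M^0+M^1)+\tfrac34B\Theta B^\top+\tfrac1{16}hh^\top .
\]

\emph{The trace.} Since $\Theta\preceq(I+\Theta^2)/2$,
\begin{equation}\label{eq:tr}
\tr\bar M\le\tfrac12(\tr M^0+\tr M^1)+\tfrac1{16}\|h\|^2 .
\end{equation}

\emph{The determinant.} Let $\psi=B^{-1}h$, so that $\|\psi\|=\|h\|_{(M^1)^{-1}}$. Then
\[
\bar M=B\big(\Theta+\tfrac18(I-\Theta)^2+\tfrac1{16}\psi\psi^\top\big)B^\top .
\]
Using $\det(I+S)\ge1+\tr S$ for $S\succeq0$,
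\[
\frac{\det\bar M}{\sqrt{\det M^0\det M^1}}\ge1+\sum_i\Big(\frac{(1-\theta_i)^2}{8\theta_i}+\frac{\psi_i^2}{16\theta_i}\Big).
\]
If some $\theta_i\ge2$, the sum is at least $1/16$. Otherwise it is at least $\|\psi\|^2/32$. As $\log(1+t)\ge t/(1+t)$, we get
\begin{equation}\label{eq:det}
\log\det\bar M\ge\tfrac12(\log\det M^0+\log\det M^1)+\tfrac1{33}\min\{1,\|\psi\|^2\}.
\end{equation}

\emph{The Huber terms.} Let $R$ be an affine function of the center with gradient $-\Delta$, as in \eqref{eq:phi}. Let $R_0,R_1$ be its values at the two centers, and put $\bar R=(R_0+R_1)/2$ and $\ell_i=\|\Delta\|_{M^i}$. We claim that
\begin{equation}\label{eq:mid}
H(\bar R,\|\Delta\|_{\bar M})\le\tfrac12\big(H(R_0,\ell_0)+H(R_1,\ell_1)\big).
\end{equation}
This is trivial if $\Delta=0$. Otherwise, put $\nu_i=\max\{\ell_i,|R_i|\}>0$ and
\[
\bar\nu=\frac{\nu_0+\nu_1}2,\qquad \nu'=\frac{\nu_1-\nu_0}2,\qquad R'=\frac{R_1-R_0}2,\qquad Z=\Big(R'-\frac{\bar R}{\bar\nu}\nu'\Big)^2 .
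\]
Because $|\bar R|\le\bar\nu$, we have $R'^2\le2Z+2\nu'^2$. By the Cauchy--Schwarz inequality, $\Delta^\top B\Theta B^\top\Delta\le\ell_0\ell_1$. Also $\ip{\Delta,h}^2=4R'^2$. Therefore
\[
\|\Delta\|_{\bar M}^2\le\tfrac18(\nu_0^2+\nu_1^2)+\tfrac34\nu_0\nu_1+\tfrac14R'^2=\bar\nu^2-\tfrac12\nu'^2+\tfrac14R'^2\le\bar\nu^2+\tfrac12Z .
\]
Thus $\|\Delta\|_{\bar M}\le\bar\nu+Z/(4\bar\nu)$, and the definition of $H$ gives
\[
H(\bar R,\|\Delta\|_{\bar M})\le\frac{\bar R^2}{2\bar\nu}+\frac{\bar\nu}2+\frac Z{8\bar\nu}.
\]
For the right side of \eqref{eq:mid}, use the identity
\[
\frac{R_0^2}{\nu_0}+\frac{R_1^2}{\nu_1}-\frac{(R_0+R_1)^2}{\nu_0+\nu_1}=\frac{(R_1\nu_0-R_0\nu_1)^2}{\nu_0\nu_1(\nu_0+\nu_1)}=\frac{2\bar\nu Z}{\nu_0\nu_1}.
\]
It shows that
\[
\tfrac12\big(H(R_0,\ell_0)+H(R_1,\ell_1)\big)=\frac{\bar R^2}{2\bar\nu}+\frac{\bar\nu}2+\frac{\bar\nu Z}{2\nu_0\nu_1}.
\]
Since $\nu_0\nu_1\le\bar\nu^2$, the claim \eqref{eq:mid} follows. The map $t\mapsto[t-\varepsilon_j/2]_+$ is convex and nondecreasing. Hence $\phi_k(\bar X)\le\frac12(\phi_k(X^0)+\phi_k(X^1))$ for every $k$.

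\emph{Combining the terms.} At $\bar X$, the linear terms of $U$ equal their averages, and the term $\alpha\|\omega\|^2$ is below its average by $\frac\alpha4\|h\|^2$. With \eqref{eq:tr}, \eqref{eq:det} and $\sum_j2^{-j}\le1$, we obtain
\[
U(X^0)\le U(\bar X)\le\frac{U(X^0)+U(X^1)}2-\frac{3\alpha}{16}\|h\|^2-\frac\tau{33}\sum_{j=1}^J2^{-j}\min\big\{1,\|h\|_{M_j^{-1}}^2\big\}.
\]
Rearranging proves the lemma, because $\frac38\ge\frac14$ and $\frac2{33}\ge\frac1{32}$. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{AR} Z. Akhtar and K. Rajawat, ``Zeroth and first order stochastic Frank-Wolfe algorithms for constrained optimization,'' arXiv:2107.06534.
\bibitem{NY} A. Nemirovski and D. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{Loc} F. Locatello, A. Yurtsever, O. Fercoq, and V. Cevher, ``Stochastic Frank-Wolfe for composite convex minimization,'' \emph{NeurIPS}, 2019.
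\bibitem{Vla} M.-L. Vladarean, A. Alacaoglu, Y.-P. Hsieh, and V. Cevher, ``Conditional gradient methods for stochastically constrained convex minimization,'' \emph{ICML}, 2020.
\bibitem{CO} A. Cutkosky and F. Orabona, ``Momentum-based variance reduction in non-convex SGD,'' \emph{NeurIPS}, 2019.
\bibitem{Dre} G. Dresdner, M.-L. Vladarean, G. R\"atsch, F. Locatello, V. Cevher, and A. Yurtsever, ``Faster one-sample stochastic conditional gradient method for composite convex minimization,'' \emph{AISTATS}, 2022.
\bibitem{The} K. Thekumparampil, P. Jain, P. Netrapalli, and S. Oh, ``Projection efficient subgradient method and optimal nonsmooth Frank-Wolfe method,'' \emph{NeurIPS}, 2020.
\bibitem{AN} K. Asgari and M. J. Neely, ``Nonsmooth projection-free optimization with functional constraints,'' arXiv:2311.11180.
\bibitem{GS} K.-H. Giang-Tran and S. Shafiee, ``Projection-free algorithms for nonsmooth stochastic convex-concave saddle-point problems,'' arXiv:2609.35275.
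\bibitem{Fer} O. Fercoq, A. Alacaoglu, I. Necoara, and V. Cevher, ``Almost surely constrained convex optimization,'' \emph{ICML}, 2019.
\bibitem{PN} A. Patrascu and I. Necoara, ``Nonasymptotic convergence of stochastic proximal point methods for constrained convex optimization,'' \emph{J. Mach. Learn. Res.}, vol. 18.
\bibitem{CC} G. Calafiore and M. C. Campi, ``Uncertain convex programs: randomized solutions and confidence levels,'' \emph{Math. Program.}, vol. 102, 2005.
\bibitem{SST} N. Srebro, K. Sridharan, and A. Tewari, ``Smoothness, low noise and fast rates,'' \emph{NeurIPS}, 2010.
\bibitem{Bub} S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke, ``Chasing nested convex bodies nearly optimally,'' \emph{SODA}, 2020.
\bibitem{LPS} A. Liu, R. Paes Leme, and J. Schneider, ``Optimal contextual pricing and extensions,'' \emph{SODA}, 2021.
\bibitem{Gol} S. Gollapudi, G. Guruganesh, K. Kollias, P. Manurangsi, R. Paes Leme, and J. Schneider, ``Contextual recommendations and low-regret cutting-plane algorithms,'' \emph{NeurIPS}, 2021.
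\bibitem{TKE} S. Tarasov, L. Khachiyan, and I. Erlikh, ``The method of inscribed ellipsoids,'' \emph{Soviet Math. Dokl.}, vol. 37, 1988.
\bibitem{RS} A. Rakhlin and K. Sridharan, ``Online learning with predictable sequences,'' \emph{COLT}, 2013.
\bibitem{NOR} A. Nemirovski, S. Onn, and U. Rothblum, ``Accuracy certificates for computational problems with convex structure,'' \emph{Math. Oper. Res.}, vol. 35, 2010.
\bibitem{VBW} L. Vandenberghe, S. Boyd, and S.-P. Wu, ``Determinant maximization with linear matrix inequality constraints,'' \emph{SIAM J. Matrix Anal. Appl.}, vol. 19, 1998.
\end{thebibliography}
\end{document}
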